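# On the Price of Symmetry in Counterfactual Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual queries on a structural causal model can be answered on an $N$-world network, which consists of $N$ copies of the model that share all exogenous variables. Han, Chen and Darwiche build jointrees for this network by treating all worlds alike. Their bounds allow a loss of a factor $N$ against an optimal jointree, measured by the size of the largest cluster. We study the worst-case loss when their construction starts from the best possible base jointree. For treewidth, it is exactly $N/\lceil N/2\rceil$, so it never exceeds 2. For causal treewidth, it is exactly 2 when $N$ is even and lies between $2N/(N+1)$ and 2 when $N$ is odd. Our examples are polytrees. The twin network of any polytree of treewidth $w$ has treewidth at most $w+1$, yet on some polytrees every output of the construction has width at least $2w-1$. We also show that letting the worlds advance one at a time reduces the loss to at most $1+2/N$. The same argument shows that going from $M$ to $N>M$ worlds multiplies (causal) treewidth plus one by at most $(N+1)/M$, which is optimal for even $M$ and odd $N$.

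## 1 Introduction

The causal hierarchy distinguishes associational, interventional and counterfactual queries [Pearl, 2009]. On a fully specified structural causal model (SCM), the first two kinds are evaluated on the graph of the model, called the *base network*. A counterfactual query compares several worlds that agree on the exogenous variables. It is evaluated on a *twin network* when there are two worlds [Balke and Pearl, 1994] and on an *$N$-world network* in general [Avin et al., 2005]. Variable elimination and the jointree algorithm take time exponential in the treewidth of the network they run on. By exploiting functional dependencies, one can replace treewidth with *causal treewidth*, which may be much smaller [Darwiche, 2021; Chen and Darwiche, 2022].

Han, Chen and Darwiche [2023], henceforth HCD, proved that if a base network has (causal) treewidth $w$, then its $N$-world network has (causal) treewidth at most $N(w+1)-1$. They lift an elimination order or a (thinned) jointree of the base network by doing the same thing in every world. Their bound has since been applied to unit selection [Huang and Darwiche, 2023], and the cost of twin networks has motivated alternatives to them [Habib et al., 2026]. HCD also compared their symmetric constructions with a heuristic that works directly on the twin network, and described the resulting widths as comparable.

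How much can be gained by giving up symmetry? An optimal jointree is free to process different worlds in different orders, and to thin them differently. The bound of HCD limits the gain only to a factor $N$, and this factor sits in the exponent of the running time.

We show in Section 3 that for treewidth the largest possible gain is exactly $N/\lceil N/2\rceil$. This combines a lower bound on the treewidth of *every* $N$-world network with a matching family of polytrees. In Section 4 we show that the gain for causal treewidth is at most 2, which is tight for even $N$. In Section 5 we modify the lift so that it comes within a factor $1+2/N$ of the optimum, and use it to compare different numbers of worlds. We also show there that the bound $N(w+1)-1$ is attained for all $w\ge2$; HCD left its tightness open even for twin networks.

Throughout, the worlds share all exogenous variables, and ratios refer to width plus one. Our results concern widths, not the running time of arbitrary algorithms. They establish that a good base jointree exists, without claiming that it is easy to find. Proofs are in Appendices A and B.

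## 2 Technical Preliminaries

A base network $G$ is a DAG. Its *roots* are exogenous, and its other variables are *internal* and functional. The *family* $f_X$ consists of $X$ and its parents. The network is *Markovian* if each root has at most one child.

The $N$-world network $G^N$ has copies $X^1,\dots,X^N$ of each internal variable $X$. We set $U^a=U$ for a root $U$, and $\mathbf X^a=\{X^a:X\in\mathbf X\}$. The family of $X^a$ is $f_X^a$. We write
$$\|\mathbf X\|_N=|\mathbf X^1\cup\dots\cup\mathbf X^N|,$$
which counts each root once and each internal variable $N$ times. A *branch* at a node $t$ of a tree is a component left by deleting $t$.

### 2.1 Jointrees and (Causal) Treewidth

We use jointrees as defined by HCD. Each leaf hosts one family, and each family has at least one host. The separator of an edge contains the variables hosted on both of its sides. The cluster of a leaf is its family, and any other cluster is the union of the adjacent separators.

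Call a path an *$X$-path* if all its separators contain $X$. A *thinned* jointree results from applying the following rules to internal variables $X$ until neither applies.

1. Delete $X$ from one separator on an $X$-path between two hosts of $f_X$.
2. Delete $X$ from a separator if it is the only one containing $X$ at some non-leaf node.

It is more convenient to work with clusters directly.

**Definition 1.** A *decomposition* of a DAG is a tree with a cluster $\mathbf C_t$ of variables at each node $t$, such that every family lies in some cluster and the nodes containing any one variable are connected. A *causal decomposition* requires connectivity only for roots. The nodes containing an internal variable $X$ may form several components, called *pieces*, but each piece must have a cluster that includes $f_X$. The *cluster size* is $\max_t|\mathbf C_t|$.

The next lemma is a form of the characterization of thinning by Chen and Darwiche [2022]. We prove the version we need.

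**Lemma 1.** *The clusters of a (thinned) jointree form a (causal) decomposition. Conversely, a (causal) decomposition can be turned into a (thinned) jointree by attaching hosts and deleting nodes, without enlarging any cluster. Each root receives one host, which may be attached to any node containing that root.*

Let $k_N(G)$ be the least cluster size of a decomposition of $G^N$, and let $k^c_N(G)$ be the least for a causal decomposition. These are the treewidth and the causal treewidth of $G^N$, plus one. We omit $G$ when it is clear.

Causal treewidth is usually restricted to jointrees with polynomially many nodes. Our results hold with or without this restriction: the lower bounds for our examples allow any number of nodes, and all our conversions increase that number only polynomially.

### 2.2 Symmetric Lifts

**Definition 2.** A *core* of a (causal) decomposition of $G$ is a subtree in which every root of $G$ appears. The components outside the core are *side trees*. The *symmetric lift* replaces each core cluster $\mathbf C_t$ by $\mathbf C_t^1\cup\dots\cup\mathbf C_t^N$. It replaces each side tree by $N$ copies, where copy $a$ has clusters $\mathbf C_t^a$.

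The lift is a (causal) decomposition of $G^N$, since each world sees a copy of the base decomposition and each root stays connected through the core. Its clusters have size $\|\mathbf C_t\|_N$ in the core and $|\mathbf C_t|$ elsewhere. Let $\sigma_N(G)$ and $\sigma_N^c(G)$ be the least cluster sizes of symmetric lifts of decompositions and of causal decompositions.

Algorithm 1 of HCD, extended to $N$ worlds as they describe, computes a symmetric lift. Its core consists of the nodes that have the host of a root at or below them. Their Theorem 3 does the same for thinned jointrees. Conversely, given a decomposition and a core, apply Lemma 1 with the hosts of roots attached to the core, and start the algorithm at one of these hosts. The output is no worse than the given lift. Hence **$\sigma_N-1$ and $\sigma^c_N-1$ are exactly the best widths these constructions can produce from any base jointree.**

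HCD also lift an elimination order $\pi$ to an order $\pi^N$, which eliminates the copies of each variable consecutively. This is nearly equivalent.

**Lemma 2.** *The minimum width of $\pi^N$ over all base orders $\pi$ lies between $\sigma_N-N$ and $\sigma_N-1$.*

We call $\sup_G\sigma_N/k_N$ the *price of symmetry* for treewidth, and $\sup_G\sigma^c_N/k^c_N$ the price for causal treewidth. The results of HCD bound both prices by $N$.

## 3 The Price of Symmetry for Treewidth

### 3.1 A lower bound for every network

**Theorem 1.** *For every base network and every $N\ge2$,*
$$k_N\ \ge\ \frac{\lceil N/2\rceil}{N}\,\sigma_N .$$

In particular, $\sigma_N/2\le k_N\le\sigma_N$. So a quantity defined on the base network determines $k_N$ within a factor of two, however many worlds there are.

The proof lets the worlds vote. At a node of an optimal decomposition, each world has its own opinion about the branch in which a family belongs. We send the family to a branch if at least $r$ worlds agree on it, and to a side tree otherwise. There are $\lceil N/2\rceil$ majority thresholds $r$, and together they cost no more internal variables than the original cluster contains. Each node can therefore choose a cheap threshold. Neighboring choices never send a family in opposite directions across their edge, because two majorities intersect. This is enough to uncross the choices into one decomposition.

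The choice of base order matters in practice. HCD generate random SCMs from a DAG with $n$ nodes by giving each internal variable a private root. Consider eliminating the internal variables in reverse topological order, followed by the roots. In the first phase the worlds do not interact, and a private root appears in no cluster before that of its child. Each cluster thus has at most $n+1$ variables, and $n$ roots remain afterwards. The lifted order has width at most $n$ for every $N$. For comparison, HCD report a mean width of 281.5 for minfill on their densest twin networks with $n=200$.

### 3.2 Polytrees

A polytree is a DAG with no undirected cycle. For such networks, the bound of HCD can be roughly halved.

**Theorem 2.** *If $G$ is a polytree of treewidth $w$, then $k_N\le\lceil N/2\rceil w+N$. In particular, its twin network has treewidth at most $w+1$.*

The construction processes each family forwards in half of the worlds and backwards in the other half. We next show that a symmetric lift cannot imitate this.

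A *chain of length $L$* has internal variables $X_1\to\dots\to X_L$, where each $X_l$ has its own root parent $U_l$. Let $P_{w,L}$ consist of $w$ disjoint chains of length $L$ and a variable $Y$ whose parents are the last variables of the chains. For $w\ge2$, this is a Markovian polytree of treewidth $w$.

**Theorem 3.** *For $w\ge2$ and $1\le N\le L$, the network $P_{w,L}$ satisfies*
$$\sigma_N\ge\sigma^c_N\ge Nw
\qquad\text{and}\qquad
\lceil N/2\rceil w\le k_N^c\le k_N\le\lceil N/2\rceil w+N .$$

Consider $P_{w,2}$ with binary variables. Every twin jointree produced by the constructions of HCD, thinned or not, has a cluster with at least $4^w$ instantiations. An unthinned twin jointree with at most $2^{w+2}$ instantiations per cluster exists. Letting $w$ grow in Theorem 3 matches Theorem 1.

**Corollary 1.** *For every $N\ge2$, the price of symmetry for treewidth is exactly $N/\lceil N/2\rceil$. The same value is obtained on Markovian polytrees.*

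## 4 The Price of Symmetry for Causal Treewidth

A thinned jointree has a further way to break symmetry: a variable may be passed along in one world and recomputed from replicated families in another. The worlds then differ in which connections they maintain, so Theorem 1 does not apply. The gain is nevertheless bounded by a constant.

**Theorem 4.** *For every base network and every $N\ge2$, we have $k_N^c\ge\sigma_N^c/2$.*

The proof represents the variables as linear functions of the roots with generic coefficients. Recomputing a variable does not change its vector, so different thinnings can be compared through the subspaces they span. At each node we follow the world with the fewest variables in the cluster. We uncross these choices and then convert the subspaces back into clusters.

Theorem 3 already covers thinned jointrees, which gives the following.

**Corollary 2.** *The price of symmetry for causal treewidth is exactly 2 for even $N$. For odd $N\ge3$, it lies between $2N/(N+1)$ and 2.*

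## 5 Counterfactual Reasoning with Many Worlds

In the proof of Theorem 4, the core loses a factor of two only at nodes that hold the clusters of both their neighbors. The worlds can pass such a node one at a time.

**Definition 3.** A *relay* is a core node $q$ with exactly two core neighbors $s,t$ and with $\mathbf C_q=\mathbf C_s\cup\mathbf C_t$. Fix a set of pairwise nonadjacent relays. The *staggered lift* differs from the symmetric lift only at these relays. Each is replaced by a path $q_1,\dots,q_N$ leading from $s$ to $t$, where $q_a$ has cluster
$$\mathbf C_t^1\cup\dots\cup\mathbf C_t^a\ \cup\ \mathbf C_s^a\cup\dots\cup\mathbf C_s^N .$$
The $a$-th copies of the side trees at $q$ are attached to $q_a$.

This is again a (causal) decomposition of $G^N$. The roots in $\mathbf C_q$ occur along the whole path. The internal variables of world $a$ occur as in the base decomposition, with $s$ stretched over $q_1,\dots,q_{a-1}$ and $t$ over $q_{a+1},\dots,q_N$.

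**Theorem 5.** *Let $1\le M\le N$. If $G^M$ has a (causal) decomposition of cluster size $k$, then $G$ has a (causal) decomposition with a staggered lift to $N$ worlds of cluster size at most*
$$\frac{\max\{N+1,\ M+2\}}{M}\,k .$$

Taking $M=N$ shows that, on every network, the best staggered lift is within a factor $1+2/N$ of optimal. Taking $M<N$ bounds the cost of additional worlds.

**Corollary 3.** *For every base network and all $1\le M<N$,*
$$k_N\le\frac{N+1}{M}\,k_M\qquad\text{and}\qquad k^c_N\le\frac{N+1}{M}\,k^c_M .$$
*If $M$ is even and $N$ is odd, neither constant can be reduced.*

The last claim follows from Theorem 3 with $L=N$ and $w\to\infty$.

Applying the bound of HCD with $G^M$ as the base network gives the factor $\lceil N/M\rceil$. This would allow one extra world to double the cluster size. Corollary 3 shows that world $M+1$ adds at most a fraction $2/M$, and that this is sharp for even $M$.

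When $M$ divides $N$, the factor $N/M$ obtained from HCD is the smaller one. The next result shows that it is attained exactly.

**Theorem 6.** *For all $w\ge2$ and $L\ge1$, there is a Markovian network with at most two parents per variable such that $k_N=k_N^c=N(w+1)$ for all $1\le N\le L$.*

In particular, a base network of (causal) treewidth $w\ge 2$ can have a twin network of (causal) treewidth $2w+1$. The example of HCD has treewidth 2 and twin treewidth 4.

## 6 Conclusion

With a suitable base jointree, the constructions of HCD are within a factor of two of optimal for every network and any number of worlds. For twin networks this factor is necessary even on polytrees, and a staggered lift removes nearly all of it when there are many worlds. We have not determined the exact price for causal treewidth when $N$ is odd, or the best constant in Corollary 3 for all pairs $M,N$. It also remains to design heuristics that choose a base jointree by the width of its lift.

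## Appendix A: Proofs

### Proof of Lemma 1

In an unthinned jointree, a variable occupies the subtree spanned by the leaves that contain it. This settles the first claim for ordinary jointrees and for roots.

Let $X$ be internal. Both thinning rules preserve the property that each leaf containing $X$ has an $X$-path to a host of $f_X$. Indeed, Rule 1 leaves a host in both of the components it creates, and Rule 2 never cuts an $X$-path between leaves. Once Rule 2 is exhausted, every node containing $X$ has an $X$-path to a leaf, and hence to a host. The clusters therefore form a causal decomposition.

For the converse, take each piece of each variable $X$ and attach a host of $f_X$ to a node of the piece that includes $f_X$. Then repeatedly delete leaves that are not hosts. A variable with a single piece enters separators only inside that piece.

For an internal variable $X$, call an edge *foreign* if it is not inside a piece of $X$, where pieces now extend to the attached leaves containing $X$. We apply Rule 2 whenever possible and Rule 1 only to foreign edges. The $X$-paths between leaves of the same piece thus remain intact.

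Suppose Rule 2 is exhausted and a foreign edge still carries $X$. The edge lies on an $X$-path between two leaves. Their pieces are on opposite sides of it, and each leaf has an $X$-path to the host in its piece. So Rule 1 applies to this edge. Eventually no foreign edge carries $X$, and all clusters are subsets of the original ones. Further thinning only shrinks them. ∎

### Proof of Lemma 2

We use the standard conversions between elimination orders and decompositions [Darwiche, 2009, Ch. 9].

For the upper bound, hang a base decomposition attaining $\sigma_N$ from a core node. Let $\pi$ list the variables by decreasing depth of the highest node containing them. Then $\pi^N$ has the same property in the lift, so each of its elimination clusters lies in a cluster of the lift.

For the lower bound, fix $\pi$. Let $A(X)$ be the component of $X$ in the moral graph restricted to $X$ and the earlier variables. The elimination cluster $\mathbf C(X)$ consists of $X$ and the outside neighbors of $A(X)$. Make $\mathbf C(X)$ a child of the cluster of the earliest variable in $\mathbf C(X)\setminus\{X\}$, and link the tops of the resulting trees. This is a decomposition, and the clusters for which $A(X)$ contains a root form a core.

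For such an $X$, the set $\bigcup_a A(X)^a$ is connected in the moral graph of $G^N$. The cluster of the last copy of $X$ under $\pi^N$ therefore contains all copies of $\mathbf C(X)\setminus\{X\}$. It has at least $\|\mathbf C(X)\|_N-(N-1)$ variables. For any other $X$, the cluster of $X^1$ includes $\mathbf C(X)^1$. Hence $\pi^N$ has a cluster of size at least $\sigma_N-(N-1)$. ∎

### Lemmas for Theorems 1, 4 and 5

We treat ordinary and causal decompositions together, and refer to them as the *ordinary case* and the *causal case*.

**Setup.** Fix a (causal) decomposition $(T,\mathbf C)$ of $G^M$ with cluster size $k$. By duplicating a node, assume that $T$ has an edge. By subdividing each edge with the intersection of its two clusters, assume that adjacent clusters are nested.

Let $\mathbf R_t$ be the set of roots in $\mathbf C_t$, and let $\mathbf D_{t,a}=\{X:X^a\in\mathbf C_t\}$. For each world $a$, the sets $\mathbf D_{t,a}$ form a (causal) decomposition of $G$. Moreover,
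$$|\mathbf R_t|+\sum_{a=1}^M|\mathbf D_{t,a}\setminus\mathbf R_t|\le k. \tag{1}$$

Let $E$ be a set of *items*, consisting of the family of each internal variable and an *anchor* $\mathbf R_t$ for each node $t$. Anchors of different nodes count as different items. A *placement* maps the items to the nodes of a tree. Each world $a$ has a placement $h_a$ on $T$ that puts each anchor at its own node and each family $f$ at a node $t$ with $f\subseteq\mathbf D_{t,a}$.

**Vectors.** We regard the variables of $G$ as vectors in a real space $V$. In the ordinary case, they form a basis. In the causal case, the roots form a basis and each internal variable is a linear combination of its parents. The coefficients, one per edge, are algebraically independent.

For $P\subseteq E$, let $\Lambda(P)$ be the span of the variables that occur in items outside $P$, and put $\delta(P)=\dim V-\dim\Lambda(P)$. Then $\delta(\emptyset)=0$ and $\delta$ is nondecreasing. Submodularity of dimension gives
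$$\delta(P\cup Q)+\delta(P\cap Q)\ge\delta(P)+\delta(Q). \tag{2}$$

A *split* at a tree node $t$ assigns pairwise disjoint *parts* $P_{tu}\subseteq E$ to the neighbors $u$ of $t$. The remaining items are *kept* at $t$. The *space* of the split is $W_t=\bigcap_u\Lambda(P_{tu})$, and it contains the variables of all kept items. We have
$$\dim W_t=\dim V-\sum_u\delta(P_{tu}). \tag{3}$$
Indeed, the map $V\to\bigoplus_uV/\Lambda(P_{tu})$ has kernel $W_t$. It is onto, because the variables of the items in $P_{tu}$ span the summand for $u$ and vanish in the others. Expression (3) is the node width of Hliněný and Whittle [2006].

A placement induces a split at each node, where $P_{tu}$ consists of the items placed in the branch containing $u$.

**Lemma 3.** *The split induced by $h_a$ at $t$ has $W_t\subseteq\operatorname{span}\mathbf D_{t,a}$.*

*Proof.* In the ordinary case, a variable outside $\mathbf D_{t,a}$ has all its items in one branch. Its coordinate therefore vanishes on $W_t$.

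In the causal case, view vectors as linear functions of an assignment $z$ of real numbers to the roots. Suppose all variables of $\mathbf D_{t,a}$ vanish at $z$. It suffices to show that all of $W_t$ vanishes at $z$.

Occurrences below refer to world $a$. For a branch $\beta$ at $t$, let $z_\beta$ agree with $z$ on the roots occurring in $\beta$ and be zero elsewhere. Then $z=\sum_\beta z_\beta$. We claim that
$$X(z_\beta)=X(z)\ \text{ if $X$ occurs in }\beta,\qquad X(z_\beta)=0\ \text{ if $X$ occurs outside }\beta .$$

This holds for roots, since a root occurring both inside and outside $\beta$ lies in $\mathbf D_{t,a}$. We proceed in topological order. Each piece of an internal variable $X$ has a node including $f_X$, and the equation for that node follows from the parents by linearity. If the piece avoids $t$, it lies wholly inside or wholly outside $\beta$, so this is the only equation it requires. If it contains $t$, then $X(z)=0$ and the two equations coincide. This proves the claim.

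For every $\beta$, a vector of $W_t$ is a combination of variables occurring outside $\beta$. It thus vanishes at every $z_\beta$, and hence at $z$. ∎

For a subspace $W$, let $B(W)$ be the set of variables lying in $W$. In the ordinary case, put $K(W)=B(W)$. In the causal case, let $K(W)$ consist of the members of $B(W)$ that are roots or have a parent outside $B(W)$.

**Lemma 4.** $|K(W)|\le\dim W$.

*Proof.* Only the causal case needs an argument. Write $B=B(W)$ and $d=\dim\operatorname{span}B$. For generic coefficients, $d$ is the maximum number of vertex-disjoint directed paths from the roots to $B$, with paths of length zero allowed [Lindström, 1973]. By Menger's theorem, some set $Z$ of $d$ variables meets every path from a root to $B$.

Let $Z'$ be the set of variables $X$ such that every path from a root to $X$ meets $Z$. It includes $Z$ and $B$. Each member of $Z'\setminus Z$ is internal and has all its parents in $Z'$. Thus
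$$\operatorname{span}B\subseteq\operatorname{span}Z'=\operatorname{span}Z,$$
and equality holds because $|Z|=d$. It follows that $Z'=B$, and so $K(W)\subseteq Z$. ∎

The next lemma uses the uncrossing technique of Robertson and Seymour [1991], developed for partitions by Amini et al. [2009] and Lyaudet et al. [2010]. We need a separate bound at each node, so we give the argument.

**Lemma 5.** *Suppose each node of a tree has a split, and $P_{st}\cap P_{ts}=\emptyset$ for every edge $st$. Then some placement puts every item at a node that keeps it, and induces at each node a space of no larger dimension.*

*Proof.* Call an edge $st$ *exact* if $P_{st}\cup P_{ts}=E$. Suppose $st$ is not exact. Writing bars for complements in $E$, choose $A$ with $P_{ts}\subseteq A\subseteq\overline{P_{st}}$ to maximize $\delta(A)+\delta(\bar A)$.

Consider each node $x$ joined to $s$ by a path of exact edges, including $s$ itself. Let $P_1$ be its part pointing toward $t$, and let $P_2,\dots,P_d$ be its other parts. Replace them by
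$$P_1\cup\bar A,\quad P_2\cap A,\ \dots,\ P_d\cap A .$$
Do the same on the side of $t$, with $A$ and $\bar A$ exchanged.

Exactness along the path from $x$ to $s$ gives $P_1\supseteq P_{st}$. Hence $A'=A\cup\overline{P_1}$ was a candidate for $A$, and
$$\delta(A)+\delta(\bar A)\ge\delta(A')+\delta(P_1\cap\bar A).$$
By (2),
$$\delta(P_1\cup\bar A)+\delta(P_1\cap\bar A)\ge\delta(P_1)+\delta(\bar A).$$
Now add the disjoint sets $P_2,\dots,P_d$ to $A$ one at a time, applying (2) at each step. The final union lies in $A'$, so
$$\delta(A')+\sum_{i\ge2}\delta(P_i\cap A)\ge\delta(A)+\sum_{i\ge2}\delta(P_i).$$
Adding the three inequalities gives
$$\delta(P_1\cup\bar A)+\sum_{i\ge2}\delta(P_i\cap A)\ge\sum_{i\ge1}\delta(P_i).$$
By (3), the dimension at $x$ has not increased. The side of $t$ is symmetric.

The edge $st$ is now exact, and exact edges remain exact. The parts on all other edges only shrink, as do the sets of kept items. We can therefore repeat until every edge is exact.

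Each item then orients every edge, from $t$ to $u$ if it lies in $P_{tu}$, with at most one edge leaving any node. All edges thus point toward a unique node, which keeps the item. Placing each item at this node induces the final splits. ∎

We next turn a placement into a decomposition. Form $T^*$ from $T$ by adding new nodes, called *buffers*, in one of two ways:

- **(i)** attach a buffer as a leaf to every node (used only in the ordinary case);
- **(ii)** subdivide every edge with a buffer.

For a buffer $q$, let $t(q)$ be a neighbor whose cluster in $(T,\mathbf C)$ is largest.

**Lemma 6.** *Let a placement on $T^*$ put each anchor at its own node and induce the spaces $W_t$ for $t\in T$. Put $K_t=K(W_t)$. For a buffer $q$, let $K_q$ be the union of $K_t$ over its neighbors. Then $\mathbf R_t\subseteq K_t$, and $(T^*,K)$ is the core of a (causal) decomposition of $G$. This decomposition has one side tree at each buffer $q$, with $|T|$ nodes and clusters of size at most $k+|K_q\setminus\mathbf R_{t(q)}|$.*

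*Proof.* Let $B_t=B(W_t)$ for $t\in T$. For a buffer $q$, let $B_q$ be the union of the sets $B_t$ at its neighbors and the items placed at $q$. Each item lies in the set $B$ of its node. In particular, $\mathbf R_t\subseteq K_t$.

*The sets $B$ form an ordinary decomposition.* Suppose $X\in B_x\cap B_y$ and $t\in T$ lies strictly between $x$ and $y$. Let $P$ be the set of items placed in some branch at $t$. This branch misses one of $x,y$, say $x$.

If $x\in T$, then $P$ lies in the part of $x$ pointing toward $t$, so $X\in W_x\subseteq\Lambda(P)$. If $x$ is a buffer, then $X$ belongs to an item placed at $x$, or to $B_s$ for a neighbor $s$ of $x$. This neighbor is either $t$ or covered by the previous case, so again $X\in\Lambda(P)$. As the branch was arbitrary, $X\in B_t$. Buffers between $x$ and $y$ inherit $X$ from their neighbors.

*Side trees.* For each buffer $q$, take a copy of $T$ and join its copy of $t(q)$ to $q$. Give the copy of node $u$ the cluster
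$$(\mathbf D_{u,1}\cap B_q)\ \cup\ (K_q\setminus\mathbf R_{t(q)}).$$
The size bound is immediate. Every family lies in some $B_q$, and hence in a cluster of the side tree at $q$. It remains to check the condition on each variable $X$.

*Suppose $X$ is a root, or we are in the ordinary case.* For $t\in T$, we have $X\in K_t$ exactly when $X\in B_t$. If there is no such $t$, then $X$ belongs to $B_q$ for a single buffer $q$. It occurs only in that side tree, where it is connected as in world 1.

Otherwise, connectivity of the sets $B$ shows that $X\in K_q$ exactly when $X\in B_q$. So $X$ occupies a subtree of the core, and it occurs in the side tree at $q$ only if $X\in K_q$. There it occupies either every node or, when $X\in\mathbf R_{t(q)}$, a subtree containing the copy of $t(q)$. Its occurrences are therefore connected.

*Suppose $X$ is internal and we are in the causal case.* First let $X\in B_q\setminus K_q$ for a buffer $q$. Either $X\in B_s\setminus K_s$ for a neighbor $s$, or $q$ is the only node whose set $B$ contains $X$. In the latter case $f_X$ is placed at $q$. In both cases $f_X\subseteq B_q$. The pieces of $X$ in this side tree are those of world 1, and each retains a cluster including $f_X$.

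Every other piece of $X$ contains a node $t\in T$ with $X\in K_t$. Walk from $t$ toward the node where $f_X$ is placed, and stop at the first node $p$ with $f_X\subseteq B_p$. Then $p\ne t$. Also, $p$ is a buffer, because any node of $T$ after $t$ is preceded by a buffer whose set $B$ includes its own.

Each earlier node $s\in T$ on the walk has $X\in B_s$ and $f_X\not\subseteq B_s$, so $X\in K_s$. The piece therefore extends to $p$. It then includes the whole side tree at $p$, which has a cluster including $f_X$. ∎

### Proof of Theorem 1

Use the ordinary case with $M=N$, $k=k_N$ and buffers of type (i). Let $m=\lceil N/2\rceil$. There are exactly $m$ integers $r$ with $N/2<r\le N$, which we call *thresholds*.

For $t\in T$ and a threshold $r$, define a split at $t$ as follows. For each neighbor $u\in T$, let $P_{tu}$ contain the items that at least $r$ of $h_1,\dots,h_N$ place in the branch containing $u$. These sets are disjoint since $r>N/2$. Keep the anchor of $t$, and put all remaining items in the part $P_{tq}$ for its buffer $q$.

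Call a variable *confined* if all its items lie in one part. The space $W_t$ is spanned by the variables that are not confined. A root outside $\mathbf R_t$ is confined, since every world places all its items in the same branch.

Now let $X$ be internal, and let $j$ be the number of worlds $a$ with $X\in\mathbf D_{t,a}$. Each of the other $N-j$ worlds places all items containing $X$ in a single branch. Let $b$ be the largest number of these worlds that agree on a branch, with $b=0$ if $j=N$.

- If $r\le b$, all items containing $X$ go to that branch.
- If $r>b+j$, none of them has $r$ votes for any branch, so all go to the buffer.

Thus $X$ is unconfined for at most $j$ thresholds. We sum over $X$, use (1), and average over the $m$ thresholds. This gives a threshold for which
$$\dim W_t\le|\mathbf R_t|+\frac{k-|\mathbf R_t|}{m}. \tag{4}$$

Choose such a threshold separately at each $t$, and set $P_{qt}=E\setminus P_{tq}$ at its buffer. For an edge $tu$ of $T$ we have $P_{tu}\cap P_{ut}=\emptyset$, since an item cannot have a strict majority on both sides. All worlds agree on the anchors, so each anchor is kept only at its own node.

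Lemma 5 now gives a placement that satisfies (4) and leaves the anchors in place. Apply Lemma 6 to it. By Lemma 4, $|K_t\setminus\mathbf R_t|\le(k-|\mathbf R_t|)/m$. Every core cluster equals some $K_t$, and
$$\|K_t\|_N\le|\mathbf R_t|+\frac Nm\,(k-|\mathbf R_t|)\le\frac Nm\,k .$$
Side clusters have size at most $k+k/m$. This is at most $Nk/m$, because $N\ge m+1$. ∎

### Proof of Theorem 2

Divide the worlds into sets $J$ and $J'$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. For each variable, create a *hub* whose cluster contains all its copies.

For each family $f=\{Z_1,\dots,Z_p\}$, create a path with $p$ nodes. Its $i$-th cluster contains:

- the copies of $Z_1,\dots,Z_{i-1}$ in the worlds $J'$;
- all copies of $Z_i$;
- the copies of $Z_{i+1},\dots,Z_p$ in the worlds $J$.

Join the $i$-th node to the hub of $Z_i$. Contracting the path of each $f_X$ into the hub of $X$ gives the undirected graph of $G$. So we have built a forest, whose components we link arbitrarily.

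The first cluster of the path includes $f^a$ for $a\in J$, and the last includes $f^a$ for $a\in J'$. Each copy of $Z_i$ occupies an interval of the path that contains node $i$, so it is connected to its hub. This is therefore a decomposition of $G^N$. Since $p\le w+1$, its clusters have size at most $\lceil N/2\rceil w+N$. ∎

### Proofs of Theorems 4 and 5

Use buffers of type (ii), in either the ordinary or the causal case. Let $c_t=\min_a|\mathbf D_{t,a}\setminus\mathbf R_t|$. By (1),
$$|\mathbf R_t|+Mc_t\le k. \tag{5}$$
At each $t\in T$, take the split induced by $h_a$ for a world $a$ attaining this minimum. Lemma 3 gives $\dim W_t\le|\mathbf R_t|+c_t$.

At a buffer $q$ between $s$ and $t$, set
$$P_{qt}=P_{sq}\setminus P_{tq},\qquad P_{qs}=P_{tq}\setminus P_{sq}.$$
The hypothesis of Lemma 5 holds. Each anchor lies in exactly one of $P_{sq}$ and $P_{tq}$, so no buffer keeps it. Hence each anchor is kept only at its own node.

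Lemmas 4–6 yield a (causal) decomposition of $G$ with core $(T^*,K)$, in which $|K_t\setminus\mathbf R_t|\le c_t$ for all $t\in T$. Its buffers are pairwise nonadjacent relays.

Consider a buffer $q$ with neighbors $s$ and $t=t(q)$. Since $\mathbf C_s\subseteq\mathbf C_t$, we have $\mathbf R_s\subseteq\mathbf R_t$ and $c_s\le c_t$. Each of $K_s$ and $K_t$ thus has at most $c_t$ variables outside $\mathbf R_t$. By Lemma 6 and (5), the side clusters have size at most
$$k+2c_t\le\frac{M+2}{M}\,k. \tag{6}$$

For Theorem 4, take $M=N\ge2$ and $k=k_N^c$. The core clusters of the symmetric lift have size at most $|\mathbf R_t|+2Nc_t\le2k$. The bound (6) is also at most $2k$.

For Theorem 5, stagger at all buffers. A cluster on the path replacing $q$ is a union of $N+1$ sets, each a copy of $K_s$ or $K_t$. By (5), its size is at most
$$|\mathbf R_t|+(N+1)c_t\le\frac{N+1}{M}\,k .$$
The other core clusters have size at most $|\mathbf R_t|+Nc_t$, and the side clusters obey (6). ∎

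## Appendix B: Tightness of Bounds

Both examples use the following property of chains, which survives replication and thinning.

**Lemma 7.** *Consider a causal decomposition of a DAG that contains a chain with internal variables $X_1,\dots,X_L$ and roots $U_1,\dots,U_L$. There is a subtree, called a trace of the chain, such that:*

1. *it includes every node containing $X_L$;*
2. *for each $l$, it has a node containing $U_l$;*
3. *each of its clusters contains some $X_l$ or all of $U_1,\dots,U_L$.*

*Proof.* Consider the nodes containing at least one $X_l$, and take a component of this set in which $X_L$ occurs. The component includes a piece of $X_L$, so it has a cluster containing $U_L$ and, if $L>1$, also $X_{L-1}$. Repeating this argument shows that it meets the subtree of every $U_l$.

If there are two such components, the subtree of each $U_l$ meets both, and so includes the path between them. The union of these components and their connecting paths is a trace. ∎

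### Proof of Theorem 3

Every decomposition is a causal decomposition, and Theorem 2 gives the upper bound on $k_N$. It remains to bound $\sigma_N^c$ and $k_N^c$ from below.

*Symmetric lifts.* Take a causal decomposition of $P_{w,L}$ with a core. Let $y$ be a node including $f_Y$, and let $t$ be the core node nearest to $y$. The trace of each chain contains $y$.

If the trace contains $t$, then $\mathbf C_t$ has an internal variable of the chain or all $L$ of its roots. Otherwise the trace lies in the side tree containing $y$. Each root of the chain then occurs both in this side tree and in the core, so it lies in $\mathbf C_t$. In either case the chain contributes at least $N$ to $\|\mathbf C_t\|_N$. Summing over the $w$ chains gives $\sigma_N^c\ge Nw$.

*Arbitrary causal decompositions.* The network $P_{w,L}^N$ resembles the Cartesian product of two cliques, whose treewidth Harvey and Wood [2018] bound from below using balanced separators. We combine a similar argument with traces.

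Take a causal decomposition of $P_{w,L}^N$, and choose a node $y_a$ including $f_Y^a$ for each world $a$. Let $t$ be a centroid of these nodes, so each branch at $t$ contains at most $N/2$ of them, counted with multiplicity.

Fix a chain. If $\mathbf C_t$ contains all its roots, the chain contributes at least $L\ge N$ variables to $\mathbf C_t$. Otherwise one of its roots occurs only in some branch $\beta$. At least $\lceil N/2\rceil$ worlds have $y_a\notin\beta$. In each such world, the trace of the chain contains $y_a$ and meets $\beta$, so it contains $t$. By Lemma 7, $\mathbf C_t$ has an internal variable of the chain from each of these worlds. Summing over the chains gives $|\mathbf C_t|\ge\lceil N/2\rceil w$. ∎

### Proof of Theorem 6

Take $n=w+1$ disjoint chains of length $L$, with last variables $Y_1,\dots,Y_n$. For each pair $i<j$, add $Ln$ *links*. A link consists of a new root $U$, a variable $Z$ with parent $U$, and two further variables with parents $\{Z,Y_i\}$ and $\{Z,Y_j\}$. The network is Markovian, and each variable has at most two parents.

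For the upper bound, start with the cluster $\{Y_1,\dots,Y_n\}$. Attach each chain as a path of its families. Attach each link through the cluster $\{Y_i,Y_j,Z\}$, with the families of its three internal variables as leaves. The added clusters have at most $3\le n$ variables. Hence $k_1\le n$, and the symmetric lift gives $k_N\le Nn$.

For the lower bound, let $N\le L$, and suppose a causal decomposition of the $N$-world network has cluster size less than $Nn$. There are $Nn$ traces, one for each chain and world.

Consider a link for the pair $i,j$. The nodes containing $U$ or a copy of $Z$ form a subtree, since each piece of each $Z^a$ meets the subtree of $U$. This subtree meets the traces of chains $i$ and $j$ in every world, because $Z^a$ shares a family with each of $Y_i^a$ and $Y_j^a$.

Suppose two traces are disjoint, and choose a pair $i,j$ that includes their chains. The subtrees of all $Ln$ links for this pair include the path between the two traces. A cluster on that path then has at least $Ln\ge Nn$ variables, a contradiction.

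The traces therefore intersect pairwise. Since they are subtrees of a tree, they have a common node. By Lemma 7, the cluster of this node contains, for each chain, either all $L\ge N$ roots or an internal variable from each of the $N$ worlds. It has at least $Nn$ variables, again a contradiction. Thus $k_N^c=k_N=N(w+1)$. ∎
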